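# Learning to Reason with a Narrow View

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khardon and Roth showed that one can learn to reason about a world of polynomial DNF size, with $\log n$-CNF, Horn and quasi-Horn queries, given an oracle that tells whether a partial assignment extends to a model. Their algorithm completes partial assignments to total ones, so its oracle calls fix up to all $n$ variables.

We show that this completion can be avoided. If the world has DNF size $s$ and the clauses in the queries have at most $k\ge2$ literals, a deterministic polynomial time learner needs to fix only $O(k+k\log s/\log k)$ variables in a call. Moreover, $s$ can be replaced by a measure that depends only on the short consequences of the world and may be exponentially smaller. For $\log n$-CNF queries and polynomial $s$, the view shrinks from $n$ variables to $O(\log^2 n/\log\log n)$. Assuming pseudorandom generators of constant locality and polynomial stretch, no view of $o(\log^2 n/\log\log n)$ variables allows polynomial time learning in this case.

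## 1 Introduction

In the Learning to Reason (L2R) framework of Khardon and Roth (1997), an agent interacts with an unknown Boolean function $W$, the world, and is judged by its answers to questions of the form "does $W\models\alpha$?". Khardon and Roth (1999) studied this task for an agent that sees only partial assignments. They considered several meanings for such an observation and argued for the *existential* one, under which a partial assignment is positive if it extends to a model of $W$. We use this interpretation throughout.

Their strongest result for it, Theorem 6.8(2), is a mistake bound algorithm for all *common queries*, a class that includes $\log n$-CNF and Horn expressions. It is polynomial in the DNF size of $W$, and their Theorem 6.9 transfers it to entailment oracles. As the authors point out, the membership oracle is used to fill in every missing attribute. Thus even an agent that is only asked about clauses of length $\log n$ inspects the world on all $n$ attributes at once. Their algorithms that use only short clauses have worst case cost $n^{\Theta(k)}$ for clauses of length $k\le\log n$, which is polynomial only for constant $k$.

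In this paper we ask how many attributes an efficient learner has to inspect together. We call this number its *view*. Suppose that the queries are common queries whose clauses have at most $k\geq 2$ literals, and that a bound $s$ on the DNF size of $W$ is given. We show that a view of

$$2k+(k-1)\log_k s$$

suffices for a deterministic polynomial time learner. If $s$ is not given, it is replaced by $2s$ in this bound. In fact $s$ only has to bound the *local size* of $W$, a measure determined by the consequences of $W$ that fit in the view. Local size never exceeds the DNF size or the number of characteristic models, and it can be exponentially smaller than both. We therefore obtain the conclusions of Theorems 6.8(2) and 6.9 from a weaker oracle and for a larger class of worlds. A randomized version, whose view is larger by a constant factor, makes at most $2|B|s$ mistakes in expectation, where $B$ is the basis of the query class.

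We also prove a lower bound, assuming pseudorandom generators of constant locality and polynomial stretch. For worlds with $n$ terms and $\log n$-CNF queries, a view of $O(\log^2 n/\log\log n)$ suffices, and a view of $o(\log^2 n/\log\log n)$ does not, whatever representation the learner uses. For the same worlds and Horn queries with clauses of length $k$, where $(\log n)^{\Omega(1)}\le k\le n^{o(1)}$, the corresponding threshold is $k\log n/\log k$.

Our algorithm reasons by evaluating queries on stored assignments (Kautz, Kearns, and Selman, 1995; Khardon and Roth, 1996), and organizes them by a basis as in the monotone theory of Bshouty (1995). The earlier algorithms, like the algorithm of Angluin (1988) for monotone DNF, walk from a counterexample to an extreme model. We instead *conjecture* a total assignment from a short partial one, testing each further literal separately. The conjecture is never submitted to the membership oracle and need not be a model. When it causes a mistake, that mistake shows how to divide the terms of $W$ that could have been responsible. The observation that logarithmically many divisions isolate some member of a set also underlies partial identification (Wigderson and Yehudayoff, 2016). Here the set is hidden, and the divisions must be obtained from reasoning mistakes.

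Several other works use short or partial queries. Frazier and Pitt (1993) learn Horn expressions from entailment with membership queries no longer than their counterexamples. Their result concerns Horn queries and is polynomial in Horn size, which is incomparable with DNF size. In constraint acquisition (Bessiere et al., 2013), a partial query tests the constraints whose variables are all assigned, rather than extendibility to a model. Juba (2013) reasons from randomly masked examples with an approximate notion of validity. We know of no earlier reduction of the view in the theorem of Khardon and Roth.

The lower bound borrows three ideas. Angluin and Kharitonov (1995) neutralize membership queries by placing a checkable computation inside each example. Daniely and Vardi (2021) obtain hardness of learning DNF by encoding local generators with indicator variables. The tree of Goldreich, Goldwasser, and Micali (1986) supplies a long pseudorandom table. What we add is a construction of a small DNF that reveals nothing beyond this table to views much wider than the reasoning queries.

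Sections 2 and 3 give the preliminaries and define local size. Section 4 develops the knowledge representation, and Section 5 specifies the learning model. Section 6 presents the algorithms, Section 7 proves the lower bound, and Section 8 concludes.

## 2 Reasoning

We identify a Boolean function on $\{0,1\}^n$ with its set of models, so that $W\models\alpha$ means $W\subseteq\alpha$. The size of a DNF is its number of terms. Queries are given in CNF. We assume that no clause or term contains a variable together with its negation. Logarithms are binary unless indicated otherwise.

A *partial assignment* $y$ is a set of literals containing at most one literal of each variable. Its *width* is $|y|$. Total assignments are those of width $n$, and $y\subseteq x$ says that $x$ extends $y$. For a clause $c$, let $y_c$ be the set of negations of its literals. A total assignment $x$ falsifies $c$ exactly when $y_c\subseteq x$.

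**Definition 2.1** *For $B\subseteq\{0,1\}^n$, the class $\mathcal Q(B,k)$ consists of the CNF expressions in which every clause $c$ has at most $k$ literals and satisfies $y_c\subseteq b$ for some $b\in B$. We call $B$ the basis.*

Fix a constant $j\ge1$. A *common query* is a CNF in which each clause has either at most $\log n$ literals or at most $j$ positive literals. The clauses of the second kind are covered by the $O(n^j)$ assignments with at most $j$ zeros. For the first kind we use an $(n,k)$-*universal set*, a set of total assignments containing an extension of every partial assignment of width $k$. Such a set can be constructed in time polynomial in $n$ and $2^k$ (Naor and Naor, 1993). Hence one can construct in polynomial time a basis $B_C$ such that every common query whose clauses have at most $k$ literals belongs to $\mathcal Q(B_C,k)$.

For a set $G$ of total assignments, the model based procedure **MBR**$(G,\alpha)$ answers "Yes" if all members of $G$ satisfy $\alpha$, and "No" otherwise.

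Let $\min_b(W)$ be the set of models $x$ for which $x\cap b$ is maximal under inclusion. The *characteristic models* of $W$ are $\Gamma_W^B=\bigcup_{b\in B}\min_b(W)$. If $W$ has DNF size $s$, then $|\Gamma_W^B|\le |B|s$ (Khardon and Roth, 1996).

## 3 Observations of Bounded Width

A partial assignment is *possible* for $W$ if some model of $W$ extends it, and *impossible* otherwise. Subsets of possible assignments are possible, and

$$W\models c\quad\text{if and only if}\quad y_c\text{ is impossible}.$$

The following measure depends only on which assignments of width at most $w$ are possible.

**Definition 3.1** *A set $Z\subseteq\{0,1\}^n$ is a $(b,w)$-cover of $W$ if, for every $y\subseteq b$ with $|y|\le w$, $y$ is possible for $W$ exactly when some member of $Z$ extends it. The local size $L_w^B(W)$ is the least $s$ such that, for every $b\in B$, $W$ has a $(b,w)$-cover with at most $s$ members.*

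The members of a cover need not be models of $W$. Note that $L^B_w(W)$ is nondecreasing in $w$.

**Claim 3.1** *(1) If a DNF $D$ of size $s$ has the same possible assignments of width at most $w$ as $W$, then $L_w^B(W)\le s$. In particular, local size is at most DNF size.*

*(2) $L_w^B(W)\le|\Gamma_W^B|$.*

**Proof:** For (1), extend each term of $D$ to a total assignment by giving its free variables their values in $b$. An assignment $y\subseteq b$ is consistent with a term exactly when it is contained in this extension. The extensions therefore form a cover.

For (2), suppose that $y\subseteq b$ is contained in a model $x$. Some $z\in\min_b(W)$ has $z\cap b\supseteq x\cap b\supseteq y$. Conversely, every subset of a member of $\min_b(W)$ is possible. So $\min_b(W)$ is a cover. ■

Both gaps can be exponential. Let $4$ divide $n$, let $D$ have $s\ge1$ terms of at most $n/4$ literals each, and let $W$ consist of the models of $D$ with exactly $n/2$ ones. Any $n/2$ or fewer consistent literals extend to an assignment with $n/2$ ones. Hence $L_w^B(W)\le s$ for all $w\le n/4$ and all $B$.

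On the other hand, $W$ has at least $2^{n/4}$ models. No two differ in just one variable, so a DNF for $W$ needs a term for each. All of them belong to $\min_{1^n}(W)$, so all are characteristic models with respect to $B_C$.

## 4 Reasoning with Conjectured Models

This section describes the assignments that the learner stores, and how one of them is repaired when it leads to a wrong conclusion.

### 4.1 Anchors

**Definition 4.1** *An anchor for $b\in\{0,1\}^n$ is a possible partial assignment $F\subseteq b$. Its conjectured model $z(b,F)$ is the total assignment which, for each literal $l\in b$, contains $l$ if $F\cup\{l\}$ is possible and contains $\bar l$ otherwise.*

Computing $z(b,F)$ takes $n$ possibility tests of width at most $|F|+1$. Literals that are separately compatible with $F$ may be jointly incompatible with it, so $z(b,F)$ may contain an impossible assignment. In that case the anchor can be split.

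**Lemma 4.1** *Let $F$ be an anchor for $b$, and let $y\subseteq z(b,F)$ be impossible, with $|y|\le k$. Using at most $k$ possibility tests of width at most $|F|+k$, one can find $A\subseteq y\cap b$ such that $|A|\ge2$, $F\cup A$ is impossible, and*

$$F_l=F\cup(A\setminus\{l\})$$

*is possible for every $l\in A$.*

**Proof:** If $l\in y\setminus b$, then $F\cup\{\bar l\}$ is impossible by Definition 4.1, so every model extending $F$ contains $l$. A model extending $F\cup(y\cap b)$ would therefore extend $y$. Thus $F\cup(y\cap b)$ is impossible.

Start with $A=y\cap b$ and consider its literals once each, deleting a literal if $F\cup A$ remains impossible without it. Since subsets of possible assignments are possible, every $F_l$ is possible at the end. The final $A$ is not empty, because $F$ is possible. It is not a singleton, because $F\cup\{l\}$ is possible for every $l\in z(b,F)\cap b$. ■

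We call the anchors $F_l$ the *children* of $F$, and $|A|$ the *arity* of the split.

### 4.2 Supports

Fix a $(b,w)$-cover $Z_b$, to be used only in the analysis. The *support* of $y\subseteq b$ is

$$S_b(y)=\{z\in Z_b: y\subseteq z\}.$$

We have $S_b(y\cup y')=S_b(y)\cap S_b(y')$. When $|y|\le w$, the support of $y$ is nonempty exactly when $y$ is possible.

**Lemma 4.2** *Let $F$ be an anchor for $b$ with $|F|+k\le w$, where $k\geq 1$.*

*(1) If $y\subseteq b$ and $y\not\subseteq z(b,F)$, then $S_b(y)\cap S_b(F)=\emptyset$.*

*(2) In a split as in Lemma 4.1, the supports of the children are nonempty, pairwise disjoint subsets of $S_b(F)$. In particular, the arity is at most $|S_b(F)|$.*

**Proof:** For (1), take $l\in y\setminus z(b,F)$. Then $F\cup\{l\}$ is impossible and has width at most $w$, so its support is empty. This support contains $S_b(y)\cap S_b(F)$.

For (2), each child contains $F$, is possible, and has width at most $w$. The union of two distinct children is $F\cup A$, which is impossible and also has width at most $w$. ■

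## 5 The Learning Model

We use the oracles of Khardon and Roth (1999), with a limit on the width of membership queries.

**Definition 5.1** *The oracle $PMQ_w(W)$ accepts a partial assignment of width at most $w$ and reports whether it is possible for $W$. A learner whose only membership oracle is $PMQ_w(W)$ has view $w$.*

The unrestricted oracle is $PMQ=PMQ_n$. By the correspondence between $c$ and $y_c$, the oracle $PMQ_w$ is interchangeable with an entailment membership oracle for clauses of at most $w$ literals.

On-line learning proceeds in rounds. The oracle $RQ(W,\mathcal Q)$ chooses $\alpha\in\mathcal Q$, possibly depending on the entire past. The learner says whether $W\models\alpha$ without consulting any oracle, and is told only whether it was right. It may then use its membership oracle before the next round.

**Definition 5.2** *An MB-L2R algorithm for a class of worlds and a class of queries takes polynomial time per round, and makes polynomially many mistakes on every sequence of queries. An E-L2R algorithm has a polynomial time learning phase, after which it answers every query correctly in polynomial time without oracles.*

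The parameters of the polynomials are specified in each result. For E-L2R we use the entailment equivalence oracle $EnEQ(W,\mathcal Q)$. Given a function $g$, it returns some $\alpha\in\mathcal Q$ entailed by exactly one of $g$ and $W$, or reports that there is none.

## 6 L2R with a Narrow View

For $k\ge2$ and $s\ge1$, put

$$w(k,s)=\lfloor 2k+(k-1)\log_k s\rfloor .$$

### 6.1 The Algorithm

The algorithm *Anchor*, described in Figure 1, keeps a list of entries $(b,F,\rho)$. Here $F$ is an anchor for $b$, and the weight $\rho$ records how much splitting produced $F$. An entry whose weight grows too large is discarded when it next causes a mistake, which keeps anchors short. There is a deterministic rule D and a randomized rule R, and one of them is used throughout a run. Neither requires knowledge of $k$.

---

**Algorithm Anchor$(B,s)$**

Start with an empty list. Let $G$ always denote the set of assignments $z(b,F)$ for the entries in the list. Each is computed when its entry is inserted. In every round:

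1. Receive $\alpha$ and answer by **MBR**$(G,\alpha)$.
2. If the answer "Yes" was wrong, use the membership oracle to find a clause $c$ of $\alpha$ with $y_c$ possible. Choose $b\in B$ with $y_c\subseteq b$, and insert the *root* $(b,y_c,1)$.
3. If the answer "No" was wrong, find an entry $(b,F,\rho)$ and a clause $c$ of $\alpha$ with $y_c\subseteq z(b,F)$. Remove the entry and split $F$ by Lemma 4.1 with $y=y_c$. Let $a$ be the arity.
   - **Rule D.** If $a\rho\le s$, insert all the children, with the same $b$ and weight $a\rho$. Otherwise insert nothing.
   - **Rule R.** If $a\rho\le3s$, choose $j\in\{1,2\}$ uniformly and insert a uniformly chosen set of $j$ children, with the same $b$ and weight $2a\rho/3$. Otherwise insert nothing.

Figure 1: The Algorithm Anchor

---

The steps are well defined for every $W$. In Step 2 some clause of $\alpha$ is not entailed. In Step 3 some member of $G$ falsifies a clause $c$, and $y_c$ is impossible because $W\models\alpha$. A mistake on a query with $m$ clauses leads to at most $m+k+kn$ membership calls.

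**Lemma 6.1** *Let the queries belong to $\mathcal Q(B,k)$, where $k\ge2$. Put $w=w(k,s)$ under rule D and $w=w(k,8s^3)$ under rule R. For every world, each anchor in the list satisfies $|F|+k\le w$, and the algorithm has view $w$.*

**Proof:** Suppose that $F$ descends from a root through splits of arities $a_1,\dots,a_t$, all between $2$ and $k$. A split of arity $a$ adds at most $a-1$ literals. Concavity of the logarithm on $[1,k]$ gives $a-1\le(k-1)\log_k a$. Hence

$$|F|\le k+(k-1)\log_k\prod_i a_i .$$

Under rule D we have $\prod_i a_i=\rho\le s$. Under rule R we have $\rho=\prod_i(2a_i/3)\le2s$. Since $a\le(2a/3)^3$ for $a\ge2$, this gives $\prod_i a_i\le8s^3$. Finally, each membership call has width at most $k$, or at most $|F|+k$ for an anchor $F$ that was inserted in the list. ■

For the next lemma take $w$ as in Lemma 6.1, assume $L_w^B(W)\le s$, and fix $(b,w)$-covers with $|Z_b|\le s$.

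**Lemma 6.2** *At all times, and for each $b$, the entries with first component $b$ have nonempty, pairwise disjoint supports. In particular, the list has at most $|B|s$ entries.*

**Proof:** We use induction on the updates. By Lemma 6.1, Lemma 4.2 applies to every entry. In Step 2 the assignment $y_c$ is possible, so its support is nonempty. Since **MBR** answered "Yes", no member of $G$ extends $y_c$. By Lemma 4.2(1), the new support is disjoint from those of the existing entries for $b$. In Step 3, by Lemma 4.2(2), a support is either removed or replaced by nonempty disjoint subsets of itself. ■

### 6.2 The Mistake Bounds

**Theorem 6.3** *Let $k\ge2$, $s\ge1$ and $B\subseteq\{0,1\}^n$, and run Anchor$(B,s)$ with $RQ(W,\mathcal Q(B,k))$.*

*(1) Let $w=w(k,s)$ and suppose $L_w^B(W)\le s$. Under rule D the algorithm has view $w$ and makes at most $|B|s(s+1)/2$ mistakes.*

*(2) Let $w=w(k,8s^3)$ and suppose $L_w^B(W)\le s$. Under rule R the algorithm has view $w$ and makes at most $2|B|s$ mistakes in expectation.*

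*In both cases it stores at most $|B|s$ entries, and each round takes time polynomial in $n$, $|B|$, $s$ and the size of the query.*

**Proof:** The statements about view, storage and time follow from Lemmas 6.1 and 6.2. Every mistake either creates one root or causes one split, so we count these events.

(1) Fix $b$, and call a root together with its descendants a *family*. We claim that every family always has an entry in the list satisfying

$$\rho\,|S_b(F)|\le s. \tag{1}$$

A root satisfies (1). Suppose that an entry satisfying (1) is split with arity $a$. Since $a\le|S_b(F)|$, we have $a\rho\le s$, so all its children are inserted. Their supports are disjoint, so one of them has size at most $|S_b(F)|/a$. That child satisfies (1), which proves the claim.

Consequently, when the $j$th root for $b$ is created, the list contains an entry from each of the $j-1$ earlier families. By Lemma 6.2, the size $\sigma$ of the support of the new root satisfies $1\le\sigma\le s-j+1$. In particular, $j\le s$.

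Consider the tree of splits in this family, including children that were not inserted. Its leaves have nonempty disjoint supports inside the support of the root, so there are at most $\sigma$ leaves. Every internal node has at least two children, so there are at most $\sigma-1$ splits. Counting the creation of its root, the family accounts for at most $s-j+1$ mistakes. Summing over $j$ and $b$ gives the bound.

(2) Define the potential

$$\Psi=\sum_{(b,F,\rho)}\left(1-\frac{\rho\,|S_b(F)|}{2s}\right),$$

where the sum is over the list. Initially $\Psi=0$, and always $\Psi\le|B|s$. We show that each mistake increases $\Psi$ by at least $1/2$ in expectation, conditioned on everything before the random choices of that update. There are three cases.

- A root is inserted. It has weight $1$ and support of size at most $s$, so it contributes at least $1/2$.
- An entry is split and nothing is inserted. Then $\rho|S_b(F)|\ge\rho a>3s$, so the contribution removed was less than $-1/2$.
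- An entry is split and children are inserted. The number of entries grows by $1/2$ in expectation. Each child is inserted with probability $3/(2a)$, so the expected sum of weight times support size over the inserted children is
$$\sum_{l\in A}\frac{3}{2a}\cdot\frac{2a\rho}{3}\,|S_b(F_l)|\le\rho\,|S_b(F)|.$$
Thus the subtracted part of $\Psi$ does not grow in expectation.

If $M_T$ is the number of mistakes in the first $T$ rounds and $\Psi_T$ is the potential after them, then $\mathbb E[M_T]/2\le\mathbb E[\Psi_T]\le|B|s$. Letting $T$ tend to infinity completes the proof. ■

### 6.3 Common Queries and Entailment Oracles

The deterministic algorithm does not have to be told $s$. Run it with the guesses $\sigma=1,2,4,\dots$, restarting with the next guess as soon as the current run makes more than $|B|\sigma(\sigma+1)/2$ mistakes. Lemma 6.1 holds even for a wrong guess. Each mistake inserts at most $n$ entries, so such runs also take polynomial time per round.

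If $L^B_{w(k,2s)}(W)\le s$, Theorem 6.3 shows that a guess with $s\le\sigma<2s$ is never abandoned. The view is then at most $w(k,2s)$, and the total number of mistakes is $O(|B|s^2)$. Taking $B=B_C$ gives the following strengthening of Theorem 6.8(2) of Khardon and Roth (1999).

**Corollary 6.4** *There is a deterministic MB-L2R algorithm for common queries, given neither $k$ nor $s$, with the following property. Suppose that the clauses presented have at most $k\ge2$ literals and that $L^{B_C}_{w(k,2s)}(W)\le s$, where $s\ge1$. Then the algorithm has view $w(k,2s)$, makes $O(|B_C|s^2)$ mistakes, and takes time per round polynomial in $n$, $s$ and the size of the query.*

By Claim 3.1, the condition on $W$ holds whenever its DNF size, or its number of characteristic models with respect to $B_C$, is at most $s$. The case $k=n$ thus contains the earlier theorem. For $\log n$-CNF queries and polynomial $s$, the view is $O(\log^2n/\log\log n)$. When $k\ge s^{\delta}$ for a constant $\delta>0$, it is $O(k)$.

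Their Theorem 6.9 is strengthened in the same way.

**Corollary 6.5** *Let $k\geq 2$, $s\ge1$, $\mathcal Q\subseteq\mathcal Q(B,k)$ and $L^B_{w(k,2s)}(W)\le s$. Given $B$, there is a deterministic E-L2R algorithm for $\mathcal Q$ that makes $O(|B|s^2)$ calls to $EnEQ(W,\mathcal Q)$ and asks entailment membership queries only about clauses of at most $w(k,2s)$ literals. Its time is polynomial in $n$, $|B|$, $s$ and the sizes of the expressions it receives.*

**Proof:** Submit to $EnEQ$ the function whose set of models is $G$, written as a DNF with $|G|$ terms. It entails $\alpha$ exactly when **MBR**$(G,\alpha)$ answers "Yes". Each counterexample is therefore a query on which the on-line algorithm errs, and we pass it to that algorithm. After $O(|B|s^2)$ calls no counterexample remains, and **MBR** is correct on all of $\mathcal Q$. ■

## 7 Limits of a Narrow View

We now show that a substantially smaller view does not suffice for efficient learning, under the following assumption.

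**Assumption 7.1** *There are a constant $\epsilon>0$ and functions from $\{0,1\}^N$ to $\{0,1\}^{\lceil N^{1+\epsilon}\rceil}$, one for each $N$, such that each output bit depends on $O(1)$ input bits, and every polynomial size circuit family has negligible advantage in distinguishing the output on a uniform seed from a uniform string.*

This is the assumption of a polynomial stretch pseudorandom generator in $\mathrm{NC}^0$. Such generators are used, for example, by Ishai et al. (2008). The results of Section 6 do not depend on it.

### 7.1 Encoding a Table in a World

By composing the generator with itself a constant number of times and truncating, we may assume that it has $N^2$ outputs, each depending on at most $d$ inputs for a constant $d\geq 2$. Divide the output into blocks $H^1(\xi),\dots,H^N(\xi)$ of $N$ bits, and write

$$H^a(\xi)_i=P_{a,i}\big(\xi_{g_1(a,i)},\dots,\xi_{g_d(a,i)}\big),$$

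where $P_{a,i}$ is a Boolean function of $d$ bits. For a constant $e\ge1$, define a table with $N^{e+1}$ entries by

$$f_\xi(a_0,\dots,a_{e-1},i)=\big(H^{a_0}\circ\cdots\circ H^{a_{e-1}}(\xi)\big)_i .$$

For a uniform seed $\xi$, the whole table is indistinguishable from a uniform one. This is the hybrid argument of Goldreich, Goldwasser, and Micali (1986). The table is produced by a tree of polynomially many applications of the generator, whose outputs can be replaced by uniform strings one at a time, starting at the seed.

We describe the computation of one entry as follows. Take the complete $d$-ary tree of depth $e$, and let $q$ be its number of nodes. A *cell* is a triple $(u,a,i)$, where $u$ is a node, $a,i\in[N]$, and $a=1$ if $u$ is a leaf.

**Definition 7.1** *A trace is a set of cells $(u,a_u,i_u)$, one for each node $u$, such that*

*(T1) $a_u=a_v$ whenever $u$ and $v$ have the same depth;*

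*(T2) $i_v=g_j(a_u,i_u)$ whenever $v$ is the $j$th child of $u$.*

Traces correspond bijectively to table indices: $a_j$ is the common value of $a_u$ at depth $j$, and $i$ is the value of $i_u$ at the root. We identify the two. Define the *gate* of a cell $(u,a,i)$ to be the function $P_{a,i}$ if $u$ is internal, and the bit $\xi_i$ if $u$ is a leaf. Then $f_\xi(t)$ is the value of the formula formed by the gates of the trace $t$.

Let $k\ge2q$, $n\ge kN^2$ and $r=\lfloor k/q\rfloor$. Give each cell its own set of $r$ variables, leaving any remaining variables unused. For a trace $t$, let $c_t$ be the disjunction of the negations of all the variables in its cells. This clause has $qr\le k$ literals. For any table $f$, put

$$W_f=\bigwedge_{t:\,f(t)=1}c_t .$$

A cell is *full* under $y$ if $y$ sets all its variables to $1$.

**Claim 7.1** *A partial assignment $y$ is possible for $W_f$ exactly when no trace $t$ with $f(t)=1$ consists of cells full under $y$. In particular, $W_f\models c_t$ exactly when $f(t)=1$.*

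**Proof:** If such a trace exists, every extension of $y$ falsifies its clause. If none exists, extending $y$ by zeros gives a model. The only trace whose cells are full under $y_{c_t}$ is $t$ itself. ■

### 7.2 A Small DNF with the Same Short Consequences

The world $W_{f_\xi}$ need not have a small DNF. The next lemma shows that a narrow view cannot tell it from a world that does.

**Lemma 7.2** *There is a constant $C$, depending only on $d$ and $e$, with the following property. For every seed $\xi$ and every $w\ge k$, some DNF $D_\xi$ with at most $w^{Cw/k}\log n$ terms has the same possible assignments of width at most $w$ as $W_{f_\xi}$.*

**Proof:** Write $W=W_{f_\xi}$, and call a trace $t$ *forbidden* if $f_\xi(t)=1$. Put $\ell=\lfloor w/r\rfloor$ and $M=((d+2)\ell)^2$. The *numbers* of a cell $(u,a,i)$ are $a,i,g_1(a,i),\dots,g_d(a,i)$. We construct a random term $\tau$ in three steps.

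1. Choose a uniformly random function $h:[N]\to[M]$. The *color* of a cell consists of its node, its gate, and the sequence of images under $h$ of its $d+2$ numbers. The colors lie in a fixed set of size $K\le q\,2^{2^d}M^{d+2}$.
2. Draw $\ell$ times, independently and uniformly, from these $K$ colors and one blank symbol. Let $R$ be the set of cells whose color was drawn.
3. From each cell outside $R$, independently choose one of its $r$ variables uniformly. Let $\tau$ be the conjunction of the negations of the chosen variables.

If $R$ contains no forbidden trace, then $\tau$ shares a literal with every clause of $W$, and so $\tau\models W$.

Fix a possible $y$ with $|y|\le w$, and let $\Lambda$ be its set of full cells. Then $|\Lambda|\le\ell$, and $\Lambda$ contains no forbidden trace. With probability at least $1/2$, the function $h$ is injective on the at most $(d+2)\ell$ numbers occurring in $\Lambda$. Given $h$, with probability at least $(K+1)^{-\ell}$ the set of colors drawn is exactly the set of colors of $\Lambda$. Condition on an outcome of the first two steps for which both events hold. Then $\Lambda\subseteq R$.

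We claim that $R$ contains no forbidden trace. Suppose that $t\subseteq R$ is one. Replace each of its cells by a cell of $\Lambda$ with the same color, obtaining a set $t'$ with one cell per node. Each condition in (T1) and (T2) equates two numbers of cells. These equalities hold in $t$, so they hold in $t'$ after applying $h$. By injectivity they hold in $t'$ itself. Thus $t'$ is a trace. It has the same gates as $t$, so it is forbidden, a contradiction. It follows that $\tau\models W$.

A cell outside $R$ is not full, so $y$ sets some number $j\le r-1$ of its variables to $1$. The variable chosen from it avoids these with probability

$$1-j/r\ \ge\ r^{-j/(r-1)}.$$

This inequality holds because $\ln(1-j/r)$ is concave in $j$ and there is equality at $j=0$ and $j=r-1$. The values of $j$ sum to at most $w$, so $\tau$ is consistent with $y$ with conditional probability at least $r^{-w/(r-1)}$.

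Altogether, $\tau$ entails $W$ and is consistent with $y$ with probability at least

$$\pi=\tfrac12(K+1)^{-\ell}\,r^{-w/(r-1)}.$$

We have $2\le r\le w$, $\ell\le2qw/k\le w$ and $w/(r-1)\le4qw/k$. Also $K+1\le w^{O(1)}$. Hence $1/\pi\le w^{O(w/k)}$, with constants depending only on $d$ and $e$.

There are at most $(2n+1)^w$ partial assignments of width at most $w$. Draw $\lfloor w\ln(2n+1)/\pi\rfloor+1$ independent terms, and keep those that entail $W$. By the union bound, for some outcome every possible $y$ of width at most $w$ is consistent with a kept term. Let $D_\xi$ be the disjunction of the kept terms. Since $D_\xi\models W$, assignments impossible for $W$ are impossible for $D_\xi$. The number of terms is at most $w^{Cw/k}\log n$ for a suitable $C$. ■

### 7.3 The Lower Bound

We allow randomized learners here, and require only that on each query sequence the mistake bound holds with probability at least $2/3$. By Markov's inequality, this includes learners with a polynomial expected mistake bound.

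**Theorem 7.3** *Suppose that Assumption 7.1 holds. Let $k$, $w$ and $s$ be integer functions of $n$ such that*

$$k\to\infty,\qquad k\le w,\qquad \log^2n\le s\le n^{O(1)},\qquad w\log w=o(k\log s).$$

*Let the queries be single clauses of at most $k$ literals, all negative. There is no MB-L2R algorithm polynomial in $n$ in either of the following settings:*

*(1) the worlds have DNF size at most $s$, and the learner has view $w$;*

*(2) the worlds satisfy $L_w^{\{1^n\}}(W)\le s$, and the learner has the unrestricted oracle $PMQ$.*

**Proof:** Suppose that such a learner exists. Let $p=p(n)$ be an integer valued polynomial bounding its mistakes, its initialization time and its time per round. Put $n=N^4$ and $T=10p$. Choose the constant $e$ so that, for large $N$,

$$N^{e+1}\ge100\big(T+2(T+1)p\big). \tag{2}$$

The hypotheses give $\log k=o(\log s)$, and hence $k=n^{o(1)}$. For large $N$ we therefore have $k\ge2q$ and $kN^2\le n$, so the construction of Section 7.1 applies. The DNF of Lemma 7.2 has at most $s^{o(1)}\log n$ terms, which is at most $s$ for large $N$.

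We describe a test that receives a table $f$. It runs the learner in the world $W_f$ for $T$ rounds, presenting in each round the clause $c_t$ for a fresh uniformly random trace $t$. After the learner answers, the test reads $f(t)$ to judge the answer. To answer a membership call $y$, it goes through the traces whose cells are full under $y$, reading their entries until it finds a $1$ or exhausts them. These answers are correct by Claim 7.1.

The test rejects at once if the learner exceeds its time bound. Otherwise it accepts exactly when there are at most $p$ mistakes. Since the table has polynomial size, the test can be carried out by a randomized circuit of polynomial size.

Suppose first that $f=f_\xi$. In setting (1), all reasoning queries and membership calls have width at most $w$. By Lemma 7.2 the run is identical to a run in the world $D_\xi$, which has DNF size at most $s$. In setting (2), the world $W_f$ itself has local size at most $s$, by Lemma 7.2 and Claim 3.1. In both settings the test accepts with probability at least $2/3$.

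Now suppose that $f$ is uniform. Given the history, all unread entries are independent fair bits. A membership call stops at the first $1$, so it reads at most two new entries in expectation. There are at most $(T+1)p$ calls, and judging the answers reads at most $T$ more entries. By (2), the expected fraction of the table read during the whole test is at most $1/100$.

The trace in each round is independent of the past, so its entry has already been read with probability at most $1/100$. If it has not, the learner is correct with probability at most $1/2$. The expected number of correct answers is thus at most $0.51T$. Acceptance requires at least $0.9T$ correct answers, so by Markov's inequality it has probability at most $0.51/0.9<0.57$.

The test distinguishes $f_\xi$ from a uniform table with constant advantage, contradicting Assumption 7.1. ■

Part (1) limits how far the oracle in Theorem 6.3 can be weakened. Part (2) places the same limit on the width at which local size is measured, even if the oracle is unrestricted.

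**Corollary 7.4** *Consider worlds of DNF size at most $n$, and either*

- *all $k$-CNF queries, with $k=\lfloor\log n\rfloor$; or*
- *Horn queries with clauses of at most $k$ literals, where $(\log n)^\delta\le k\le n^{o(1)}$ for a constant $\delta>0$.*

*There is a deterministic MB-L2R algorithm, polynomial in $n$ and the query size, with view $O(k\log n/\log k)$. Under Assumption 7.1 there is no such algorithm, even a randomized one, with view $o(k\log n/\log k)$.*

**Proof:** The upper bound follows from Corollary 6.4. For the lower bound, let $w=o(k\log n/\log k)$. Since $\log n/\log k\to\infty$, we may replace $w$ by $\max(w,k)$. For large $n$ we have $\log w\le\log k+\log\log n=O(\log k)$, and so $w\log w=o(k\log n)$. Both query classes contain all negative clauses of at most $k$ literals. Theorem 7.3(1) applies with $s=n$. ■

## 8 Conclusions

Under the existential interpretation, learning to reason with short common queries does not require completing observations to total models. A learner can conjecture its models from short anchors and let its mistakes refine them. For clauses of length $k$ and worlds of DNF size $s$, this gives a view of $O(k+k\log s/\log k)$. The same guarantee holds for worlds whose size is small only locally. Assuming local pseudorandom generators with polynomial stretch, this view has the best possible order in the cases of Corollary 7.4, which include $\log n$-CNF queries.

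Two questions remain. For $s=n$ and $k$ growing as slowly as $(\log n)^{o(1)}$, our upper and lower bounds on the view differ by a factor of order $\log\log n/\log k$. We also do not know whether a deterministic learner with a view of the same order can match the randomized bound of $O(|B|s)$ mistakes.
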